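\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[mathscr]{euscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\PP{\mathbb{P}}
\def\Om{\boldsymbol{\Omega}}
\def\Sol{\mathscr{S}(S^\star,\Om)}
\def\PGL{\mathrm{PGL}}

\begin{document}
\title{Subspace Identifiability from Incomplete\\ and Uncalibrated Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $r$-dimensional subspace is observed through its projections onto sets of canonical coordinates, and every coordinate of every projection is multiplied by an unknown gain. We determine exactly which sampling patterns leave only finitely many subspaces, up to a global rescaling of the coordinates. They are the patterns that identify a subspace of dimension $r+1$ when the gains are known. This proves a conjecture of Fink, Nabijou and Silversmith, previously known for $r=2$. The patterns that identify dimension $r+2$ leave exactly one subspace. Both results persist when the gains are replaced by unknown monotone distortions. For complex data in which no coordinate is sampled more than twice, we also characterize uniqueness completely.
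\end{abstract}

\section{Introduction}
Pimentel-Alarc\'on, Boston and Nowak \cite{pbn} showed that a counting condition decides whether a generic subspace is determined by a family of its canonical projections. An affine form of their result is due to Whiteley \cite{whiteley}. Their model requires each coordinate to be measured on the same scale in every projection. This often fails when the projections come from different experiments, because sensors drift and laboratories have batch effects \cite{combat}. Unknown gains can be estimated when the subspace is known \cite{blind}. This paper treats the case where neither is known.

The same problem arises in geometry, where points of $\PP^{r-1}$ must be recovered from subsets that are each known up to a projective transformation. Stitching photographs of a plane is the case $r=3$, and merging projective reconstructions of a scene is the case $r=4$ \cite{hz}. Gortler et al.\ \cite{gglt} mention this projective notion of rigidity. Finite identifiability was characterized for $r=2$ by Jord\'an and Kaszanitzky \cite{jk} and by Brakensiek, Eur, Larson and Li \cite{bell}. Fink, Nabijou and Silversmith conjectured that a counting condition is exact for all $r$ \cite[Conjecture 1.8]{fns}.

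We prove this conjecture, find the dimension of the solution set for every sampling pattern, and give conditions for uniqueness. The main step is to linearize the problem at points of the moment curve. There it splits into $r-1$ copies of the problem of \cite{pbn}, posed for a Reed--Solomon code of dimension $r+1$. The GM-MDS theorem of coding theory \cite{lovett,yh} then applies. The use of that theorem for $r=2$ comes from \cite{bell}.

\subsection*{Organization of the paper}
Section \ref{model} contains the model and the main results, and Section \ref{proofs} proves the first two theorems. Section \ref{lrmc} applies them to matrix completion with unknown gains. Section \ref{graph} describes pairwise overlaps by a graph and characterizes uniqueness in that setting. Monotone distortions and the remaining proofs are in the appendix.

\section{Model and main results}\label{model}
Let $\F$ be $\R$ or $\C$, let $r\ge2$, and let $S^\star$ be an $r$-dimensional subspace of $\F^d$. Throughout, $S^\star$ is \emph{generic}: it has a basis whose entries are algebraically independent over $\Q$. Almost every subspace is generic.

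A sampling pattern is a $d\times N$ binary matrix $\Om$. We identify its $i$th column $\omega_i$ with a set of $\ell_i$ rows, and write $S_{\omega_i}$ for the projection of a subspace $S$ onto those coordinates.

Write $S\sim S'$ if $S'=DS$ for some invertible diagonal matrix $D$. We observe each $S^\star_{\omega_i}$ only up to $\sim$, so $S^\star$ can at best be recovered up to $\sim$. Let $\Sol$ be the set of $\sim$-classes of $r$-dimensional subspaces $S\subset\F^d$ such that
\[
S_{\omega_i}\sim S^\star_{\omega_i}\qquad\text{for } i=1,\dots,N.
\]
The competing subspaces $S$ need not be generic.

Up to gains, all generic subspaces have the same projection onto any $r+1$ or fewer coordinates. Nothing can be learned about a row that is never sampled. We therefore assume:
\begin{itemize}
\item[\textbf{A1}] Every column of $\Om$ has at least $r+2$ nonzero entries.
\item[\textbf{A2}] $\Om$ has no zero row.
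\end{itemize}

As in \cite{pbn}, $n(\cdot)$ is the number of columns of a matrix and $m(\cdot)$ is its number of nonzero rows. A list of columns of $\Om$, \emph{with repetitions allowed}, is \emph{$k$-sparse} if every nonempty sublist $\Om'$ satisfies
\begin{equation}\label{count}
m(\Om')\ \ge\ n(\Om')+k.
\end{equation}
Let $\rho_k(\Om)\le d-k$ be the largest length of a $k$-sparse list. We call $\Om$ \emph{$k$-spanning} if $\rho_k(\Om)=d-k$. In this language, the result of \cite{pbn} is that, with known gains, a generic $k$-dimensional subspace is identifiable exactly when $\Om$ is $k$-spanning.

\begin{framed}
\begin{theorem}\label{finite}
Assume {\bf A1} and {\bf A2}. Then $\Sol$ is a manifold over $\F$ of dimension
\[
(r-1)\big(d-r-1-\rho_{r+1}(\Om)\big).
\]
It is finite if and only if $\Om$ is $(r+1)$-spanning.
\end{theorem}
\end{framed}

For every pattern, then, losing all the gains costs exactly one dimension. The condition can be checked in deterministic polynomial time (Section \ref{proofs}).

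Suppose that $\Om$ has $d-r-1$ columns, each with $r+2$ entries. The map sending $d$ points of $\PP^{r-1}(\C)$ to their $N$ subconfigurations, all taken up to projective equivalence, is then a map between varieties of equal dimension. Its degree is the \emph{projective configuration count} of \cite{fns}. No column can repeat in an $(r+1)$-sparse list, so Theorem \ref{finite} gives the statement conjectured there.

\begin{corollary}\label{conj}
The projective configuration count is nonzero if and only if $m(\Om')\ge n(\Om')+r+1$ for every nonempty set $\Om'$ of columns of $\Om$.
\end{corollary}

With known gains, a finite solution set is a single point. This is no longer true here.

\begin{example}\label{triangle}
Split $2r+2$ rows into sets $E,F,G$ of sizes $r,r,2$, and sample $E\cup F$, $E\cup G$ and $F\cup G$. The first column fixes the rows $E\cup F$ of a basis matrix. Take the rows in $E$ to be the standard basis, and let $W$ map those in $F$ to the standard basis. Let $x,y$ be the rows in $G$.

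The other two columns say that $y$ and $Wy$ have no zero entry, that $x\propto\Delta y$, and that $Wx\propto\Delta'Wy$, for known diagonal matrices $\Delta,\Delta'$. So $y$ must be an eigenvector of $\Delta^{-1}W^{-1}\Delta'W$. Take $W,\Delta$ real and generic, and $\Delta'=I+\epsilon\Gamma$ with $\Gamma$ real, diagonal and generic. For small $\epsilon\neq0$, first-order perturbation shows that all $r$ eigenvectors are simple, real and admissible. Hence $|\Sol|=r$ on a nonempty open set of subspaces $S^\star$.
\end{example}

\begin{example}
Many redundant columns need not help. Let $r=2$, group the rows into at least three pairs, and sample every union of two pairs, as in \cite{ggs}. There are finitely many solutions, by Example \ref{triangle}. Exchanging the rows within all pairs preserves every observed cross-ratio, but no projective map of the line exchanges three generic pairs. So the solution is not unique, although $N$ is of order $d^2$.
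\end{example}

Redundant rows do help. Call a row \emph{spare} if deleting it leaves an $(r+1)$-spanning pattern on $d-1$ rows.

\begin{framed}
\begin{theorem}\label{unique}
Assume {\bf A1} and {\bf A2}. Suppose that any two columns are linked by a chain of columns in which consecutive members share a spare row. Then $|\Sol|=1$. This hypothesis holds if every row is spare, and in particular if $\Om$ is $(r+2)$-spanning.
\end{theorem}
\end{framed}

Thus the condition of \cite{pbn} at dimension $r+1$ is necessary for uniqueness, and the same condition at dimension $r+2$ is sufficient. A few reference coordinates, themselves uncalibrated, close the gap.

\begin{corollary}\label{reference}
Assume {\bf A1} and {\bf A2}, and suppose that $r-1$ rows belong to every column. Then $|\Sol|=1$ if and only if $\Om$ is $(r+1)$-spanning. In that case $S^\star$ can be found up to $\sim$ by linear algebra.
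\end{corollary}

Random patterns give uniqueness with high probability, even with the smallest informative columns.

\begin{theorem}\label{random}
Let $0<\epsilon\le1$, and let the columns of $\Om$ be independent, uniformly random sets of $\ell$ rows. Then $|\Sol|=1$ with probability at least $1-\epsilon$ in each of these cases:
\begin{itemize}
\item[(i)] $\ell=r+2<d$ and $N\ge d\log(d^2/\epsilon)$;
\item[(ii)] $r+2\le d/6$, $N\ge d-r-2$, and\\ $\ell\ge\max\{9\log(d/\epsilon)+12,\ 2r+4\}$.
\end{itemize}
\end{theorem}

\section{Proofs of Theorems \ref{finite} and \ref{unique}}\label{proofs}
We begin with the calibrated problem for a particular subspace. For distinct $t_1,\dots,t_d$, define
\begin{align*}
P_k&=\{(f(t_1),\dots,f(t_d)) : \deg f<k\},\\
T_k&=\{x\in\F^d : x_{\omega_i}\in (P_k)_{\omega_i}\text{ for all } i\}.
\end{align*}
We use the following result.

\smallskip\noindent
\textbf{GM-MDS theorem} (Lovett \cite{lovett}; Yildiz and Hassibi \cite{yh}). \emph{Let $c\le d$, and let $Z_1,\dots,Z_c\subset\{1,\dots,d\}$ satisfy $|\bigcap_{i\in I}Z_i|\le c-|I|$ for all nonempty $I$. Over any field with at least $d+c-1$ elements, there are distinct $t_1,\dots,t_d$ and linearly independent polynomials $q_1,\dots,q_c$ of degree less than $c$, such that $q_i(t_j)=0$ for all $j\in Z_i$.}

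\begin{lemma}\label{rs}
If the $t_j$ are algebraically independent, then $\dim T_k=d-\rho_k(\Om)$.
\end{lemma}

\begin{proof}
The annihilator $T_k^\perp$ has a basis of vectors in $P_k^\perp$, each supported in a column of $\Om$. The vectors of $P_k^\perp$ supported on $m$ given rows form a space of dimension $\max\{m-k,0\}$. So the columns supporting this basis form a $k$-sparse list, and $\dim T_k^\perp\le\rho_k(\Om)$.

Conversely, take a longest $k$-sparse list and put $c=d-k$. Let the $Z_i$ be the complements of its members, padded with empty sets to make $c$ sets. By \eqref{count}, the GM-MDS theorem applies. We have
\[
P_k^\perp=\{(w_jq(t_j))_j:\deg q<c\},\quad w_j=\prod_{j'\ne j}(t_j-t_{j'})^{-1}.
\]
Hence the $q_i$ give $\rho_k(\Om)$ independent vectors in $T_k^\perp$ for some choice of distinct $t_j$. Since $T_k$ is the kernel of a matrix of divided differences, whose rank is maximal at generic $t$, the lemma follows.
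\end{proof}

The first half of this proof applies to any $k$-dimensional subspace with nonzero maximal minors. By semicontinuity, the formula therefore also holds with a generic subspace in place of $P_k$. This gives the form of the result of \cite{pbn} quoted in Section \ref{model}.

\begin{lemma}\label{cover}
Consider a $k$-sparse list of length $n$ to which no column of $\Om$ can be added. There are sets of rows $V_1,\dots,V_s$, each of size greater than $k$, such that $\sum_a(|V_a|-k)\le n$ and every column with more than $k$ entries lies in some $V_a$.
\end{lemma}

\begin{proof}
Call a nonempty sublist \emph{full} if it attains equality in \eqref{count}. If full sublists $I,I'$ share a member, then
\[
m(I\cup I')\le m(I)+m(I')-m(I\cap I')\le |I\cup I'|+k,
\]
so their union is full. The maximal full sublists are therefore disjoint. Let the $V_a$ be their sets of rows, which gives the bound on the sum. Adding a column with more than $k$ entries can violate \eqref{count} only if that column lies within the rows of a full sublist.
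\end{proof}

Any $k$-sparse list has at most $|V_a|-k$ members inside $V_a$. So every maximal list is a longest one, and $\rho_k$ can be computed greedily. By Hall's theorem, a list is $k$-sparse exactly when it has distinct representatives after any one member is given $k$ extra copies. Each greedy step thus reduces to bipartite matching.

From now on $k=r+1$. Up to the end of the proof of Theorem \ref{finite}, we need only {\bf A2} and $\ell_i\ge k$ for all $i$.

Let $u_1,\dots,u_d\in\F^r$ be the rows of a basis matrix of a competing subspace $S$. They are nonzero by {\bf A2}, so they define points $p_j=[u_j]$ of $\PP^{r-1}$. Gains rescale the $u_j$, and changes of basis act through $\PGL_r$. Thus $S_{\omega_i}\sim S^\star_{\omega_i}$ means that some $g_i\in\PGL_r$ sends $p_j^\star$ to $p_j$ for all $j\in\omega_i$.

Let $Y\subset(\PP^{r-1})^d$ be the open set on which any $r$ points within a column are linearly independent. Every solution lies in $Y$. On $Y$, any $k$ points of a column form a projective frame. Define
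\[
\Phi:Y\to\prod_{i=1}^N(\PP^{r-1})^{\ell_i-k}
\]
as follows: its $i$th component moves the first $k$ points of $\omega_i$ to the standard frame and records the remaining points of $\omega_i$. Then $\Sol$ is the fiber of $\Phi$ through $p^\star$, modulo the free action of $\PGL_r$. Equivalently, it is the part of this fiber in which $k$ chosen points of $\omega_1$ form the standard frame.

A tangent vector at $p$ is a tuple of elements $v_j\in\F^r/\langle u_j\rangle$. It lies in the kernel of $d\Phi_p$ exactly when there are $r\times r$ matrices $A_i$ with
\begin{equation}\label{kernel}
v_j\equiv A_iu_j \pmod{u_j}\qquad\text{for all } i \text{ and all } j\in\omega_i.
\end{equation}

The next lemma is the main step. The identity behind it is the classical splitting of the tangent bundle of $\PP^{r-1}$ along a rational normal curve.

\begin{lemma}\label{split}
At the configuration $u_j=(1,t_j,\dots,t_j^{r-1})$, the kernel of $d\Phi$ is isomorphic to $(T_k)^{r-1}$.
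\end{lemma}

\begin{proof}
Put $u(t)=(1,t,\dots,t^{r-1})$ and
\[
L_t(v)=(v_2-tv_1,\ v_3-tv_2,\ \dots,\ v_r-tv_{r-1}).
\]
The kernel of $L_t$ is $\langle u(t)\rangle$, so $L_{t_j}$ identifies the tangent space at $p_j$ with $\F^{r-1}$.

As $A$ ranges over all matrices, $Au(t)=(h_1(t),\dots,h_r(t))$ ranges over all $r$-tuples of polynomials of degree at most $r-1$. Then
\[
L_t(Au(t))=\big(h_{a+1}(t)-t\,h_a(t)\big)_{a=1}^{r-1}
\]
is an $(r-1)$-tuple of polynomials of degree at most $r$. If it is zero, then $h_a=t^{a-1}h_1$ for all $a$, so $h_1$ is constant and $A$ is scalar. The tuples obtained in this way therefore form a space of dimension
\[
r^2-1=(r-1)(r+1).
\]
This is the dimension of the space of all $(r-1)$-tuples of polynomials of degree at most $r$. So every such tuple occurs.

Condition \eqref{kernel} now decouples. It says that, for each $a$ and each $i$, the $a$th coordinates of the vectors $L_{t_j}(v_j)$, $j\in\omega_i$, are values of a polynomial of degree less than $k$. In other words, each of the $r-1$ coordinate vectors belongs to $T_k$.
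\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Put $\rho=\rho_k(\Om)$. By Lemmas \ref{rs} and \ref{split}, $d\Phi$ has rank $(r-1)\rho$ at some point of $Y$.

By Lemma \ref{cover}, on a dense open set $\Phi$ factors through the projective classes of the configurations indexed by the sets $V_a$. These classes have $(r-1)\sum_a(|V_a|-k)\le(r-1)\rho$ parameters in total. Hence the maximal rank of $d\Phi$ is $R=(r-1)\rho$.

By the algebraic form of Sard's theorem, the locus where the rank is less than $R$ has image of dimension less than $R$. The closure of that image is defined over $\Q$. The point $\Phi(p^\star)$ has transcendence degree $R$, so it lies outside this closure. Thus $\Phi$ has constant rank $R$ near every point of the fiber through $p^\star$.

The constant rank theorem shows that $\Sol$ is a manifold of dimension $(r-1)d-(r^2-1)-R$, which is the stated value. It is algebraic, so it is finite exactly when its dimension is zero.
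\end{proof}

For uniqueness we adapt the vertex-deletion argument used for Euclidean frameworks by Tanigawa \cite{tanigawa}.

\begin{lemma}\label{spare}
Assume {\bf A1} and {\bf A2}. Let $p$ be a solution, and let $g_i\in\PGL_r$ send $p^\star$ to $p$ on $\omega_i$. If $\omega_i$ and $\omega_{i'}$ share a spare row $j$, then $g_i=g_{i'}$.
\end{lemma}

\begin{proof}
Normalize both $p^\star$ and $p$ so that the same $k$ rows of $\omega_1\setminus\{j\}$ form the standard frame. This does not affect the claim. The other points of $p^\star$ then have algebraically independent affine coordinates.

Use a bar to denote deletion of row $j$. By Theorem \ref{finite}, $\bar\Phi$ is generically finite on normalized configurations. So the common value $\bar\Phi(\bar p)=\bar\Phi(\bar p^\star)$ has the largest transcendence degree that $\bar p$ can have. It follows that $\bar p$ is defined over the algebraic closure $K$ of $\Q(\bar p^\star)$.

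By {\bf A1}, every column keeps at least $k$ rows after the deletion, so every $g_i$ is defined over $K$. The map $g_i^{-1}g_{i'}$ fixes $p_j^\star$, which lies on no proper subvariety defined over $K$. Hence this map is the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
By Lemma \ref{spare}, all the $g_i$ coincide. So $p$ is projectively equivalent to $p^\star$.

Suppose that every row is spare. If the columns fell into two groups with disjoint rows, then after deleting any row we would have $\rho_k\le d-1-2k$. This is impossible, so the required chains exist.

Finally, deleting a row lowers each $m(\Om')$ by at most one. An $(r+2)$-sparse list of length $d-r-2$ thus becomes a $k$-sparse list of length $(d-1)-k$. So every row of an $(r+2)$-spanning pattern is spare.
\end{proof}

\section{Implications for low-rank matrix completion}\label{lrmc}
Let $X=[X_1\ \cdots\ X_N]$ have column space $S^\star$, where each batch $X_i$ has rank $r$. Batch $i$ is observed on the rows $\omega_i$ through unknown nonzero gains. The data are thus the matrices $D_i(X_i)_{\omega_i}$, with each $D_i$ diagonal. A \emph{completion} is a rank-$r$ matrix that produces the same data with some nonzero gains.

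Rescaling the rows of a completion, or multiplying a whole batch by a constant, gives another completion. We regard these as equivalent.

\subsection*{Conditions for completion}
\begin{corollary}\label{completion}
Under {\bf A1} and {\bf A2}, equivalence classes of completions correspond bijectively to elements of $\Sol$. Hence there are finitely many classes if and only if $\Om$ is $(r+1)$-spanning, and there is only one under the hypothesis of Theorem \ref{unique}.
\end{corollary}

By Theorem \ref{random}, $O(\max\{r,\log d\})$ random rows per batch suffice. This is the order obtained in \cite{pbn} with known gains.

\subsection*{Remarks}
Counting is exact when all gains are known, and also when none is known. The intermediate problem is harder, because it contains ordinary matrix completion, where counting conditions are not sufficient \cite{ktt}.

To see this, let $x=U\theta$ be a single column, observed on calibrated rows $j_0,\dots,j_s$. Append to $U$ a set of $r-1$ uncalibrated rows spanning $\theta^\perp$, and sample them together with each pair $\{j_0,j_a\}$. Each such projection is a hyperplane with normal $(*,\dots,*,x_{j_a},-x_{j_0})$. These projections reveal exactly the observed entries of $x$, up to a common factor.

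\section{Graphical interpretation of the problem}\label{graph}
Suppose that every row lies in at most two columns, as happens when data sets are matched in pairs. Let $H$ be the multigraph whose vertices are the columns, with one edge for each row shared by two columns. In this setting uniqueness also has an exact description.

\begin{framed}
\begin{theorem}\label{pairs}
Assume {\bf A1} and {\bf A2}, and suppose that every row lies in at most two columns.
\begin{itemize}
\item[(a)] $\Sol$ is finite if and only if $H$ contains $r+1$ edge-disjoint spanning trees.
\item[(b)] Over $\C$, $|\Sol|=1$ if and only if the following holds for every partition of the vertices of $H$ into $s\ge2$ parts: either more than $(r+1)(s-1)$ edges join different parts, or some two parts are joined by at least $r+1$ edges. This condition is also sufficient over $\R$.
\end{itemize}
\end{theorem}
\end{framed}

These statements parallel the theorems of Tay \cite{tay} and of Connelly, Jord\'an and Whiteley \cite{cjw} on Euclidean body--bar frameworks.

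\begin{example}
Aligning two photographs of a plane requires four common points. Suppose instead that every two of $N$ photographs share exactly one point, seen in no other photograph. Here $r=3$ and $H=K_N$. Seven photographs admit infinitely many mosaics. Eight admit finitely many, but more than one over $\C$. Nine admit exactly one, since every partition of $K_9$ into $s\ge2$ parts has at least $4s$ crossing edges.
\end{example}

\section{Conclusions}
Finite identifiability from uncalibrated projections is governed by the counting condition of the calibrated problem, with $r$ replaced by $r+1$. Replacing $r$ by $r+2$ guarantees uniqueness.

We have characterized uniqueness for patterns with $r-1$ reference rows and, over $\C$, for pairwise overlaps. We have not characterized it for general patterns between the two conditions. Efficient recovery without reference rows also remains open.

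\section*{Appendix}
Throughout the appendix, $k=r+1$.

\subsection*{Generalization to monotone distortions}
Let $\F=\R$, and suppose that each coordinate of each projection passes through its own unknown continuous, strictly monotone function. We show that this leaves the set of solutions unchanged. Functional equations are used in a similar way for post-nonlinear mixtures in \cite{lyufu}.

\begin{lemma}
Let $|\omega|\ge r+1$, and let $\varphi,\varphi'$ act coordinatewise on $\R^\omega$ by continuous, strictly monotone functions. If $S$ is a subspace with $\varphi(S^\star_\omega)=\varphi'(S_\omega)$, then $S_\omega\sim S^\star_\omega$.
\end{lemma}

\begin{proof}
Projecting onto coordinate $j$ shows that $\varphi_j$ and $\varphi'_j$ have the same range. So $h_j=(\varphi_j')^{-1}\circ\varphi_j$ is a homeomorphism of $\R$, and $h(S^\star_\omega)=S_\omega$. Subtracting $h(0)\in S_\omega$, we may assume $h(0)=0$.

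Label any $r+1$ coordinates of $\omega$ by $0,\dots,r$. On them, $S^\star$ is the graph $x_0=\sum_{j\ge1}a_jx_j$, with all $a_j\ne0$. Its image under $h$ is both a graph and a subspace, so it has the form $y_0=\sum_{j\ge1}b_jy_j$. Therefore
\[
h_0\Big(\sum_{j\ge1} a_jx_j\Big)=\sum_{j\ge1} b_jh_j(x_j)=\sum_{j\ge1} h_0(a_jx_j),
\]
where the second equality comes from setting all variables but one to zero. Since $r\ge2$, the continuous function $h_0$ is additive, and hence linear. Any coordinate can be labeled $0$, so $h$ is an invertible diagonal map.
\end{proof}

\subsection*{Proof of Corollary \ref{reference}}
Necessity follows from Theorem \ref{finite}. For sufficiency, take any solution and normalize its reference rows to $e_1,\dots,e_{r-1}$. Since the solution lies in $Y$, every other row can be scaled to the form $(z_j,1)$ with $z_j\in\F^{r-1}$. Each observed projection can be put in the same form.

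The projective maps fixing the reference points act by $z_{ja}\mapsto\alpha_az_{ja}+\beta_a$, with $\alpha_a\neq0$. For each $a$, the data therefore give the \emph{exact} projections of the plane spanned by $(z^\star_{ja})_j$ and the all-ones vector. This plane is $P_2$, with the generic nodes $t_j=z^\star_{ja}$.

Deleting the reference rows from an $(r+1)$-spanning pattern leaves a $2$-spanning pattern. By Lemma \ref{rs}, the plane equals $T_2$, which is the null space of a matrix computed from the data. This determines each vector $(z_{ja})_j$ up to an affine change, and so determines the configuration up to $\PGL_r$. \hfill$\square$

\subsection*{Proof of Theorem \ref{random}}
(i) Fix a row $j$ and generic nodes for the other $d-1$ rows. Reveal the columns one at a time. Let $T$ be the space $T_k$ defined by those revealed columns that avoid $j$, and put $\delta=\dim T-k$.

The next column avoids $j$ with probability $(d-k-1)/d$. Condition on this event and on the first $k$ of its rows, taken in random order. The vectors of $T$ vanishing on these $k$ rows form a space of dimension $\delta$. Its support contains at least $\delta$ of the remaining $d-k-1$ rows. If the last row of the column falls in this support, then $\delta$ decreases.

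So each step multiplies $\mathbb{E}\delta$ by at most $1-1/d$. By Lemma \ref{rs}, row $j$ fails to be spare with probability at most $de^{-N/d}$. A union bound shows that all rows are spare with probability at least $1-\epsilon$. Since $d-1>k$, this also implies {\bf A2}, and Theorem \ref{unique} applies.

(ii) Theorem 2 of \cite{pbn} states that if $\kappa\le d/6$ and $\ell\ge\max\{9\log(d/\epsilon)+12,2\kappa\}$, then $d-\kappa$ random columns are $\kappa$-sparse with probability at least $1-\epsilon$. Take $\kappa=r+2$ and apply Theorem \ref{unique}. \hfill$\square$

\subsection*{Proof of Corollary \ref{completion}}
Each observed block has rank $r$, so the column space of a completion defines an element of $\Sol$. Conversely, a subspace representing an element of $\Sol$ yields a completion: undo the corresponding gains and lift each observed column to the subspace.

Suppose that two completions define the same element. After rescaling rows, they have the same column space $S$. The ratio of their gains on $\omega_i$ is a diagonal map preserving $S_{\omega_i}$. The corresponding map of $\F^r$ has a projective frame of eigenvectors, so it is scalar, and so is the ratio of gains. Projection onto $\omega_i$ is injective on $S$. Hence the two $i$th batches are proportional. \hfill$\square$

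\subsection*{Proof of Theorem \ref{pairs}}
We use two theorems of Tutte and Nash-Williams \cite{diestel}. First, a multigraph has $k$ edge-disjoint spanning trees if and only if every partition into $s$ parts has at least $k(s-1)$ crossing edges. Second, a multigraph on $N$ vertices is a union of $k$ edge-disjoint spanning trees if and only if it has $k(N-1)$ edges and every nonempty vertex set $V$ spans at most $k(|V|-1)$ edges. We call such a union \emph{$k$-tight}.

\smallskip\noindent\emph{Part (a).}
This part needs only $\ell_i\ge k$ in place of {\bf A1}. Elements of $T_k$ correspond to tuples of polynomials $f_i$ of degree less than $k$, with $f_i(t_j)=f_{i'}(t_j)$ for every edge $j$ joining $i$ and $i'$. By Lemma \ref{rs}, $\Om$ is $k$-spanning exactly when, for generic $t$, these equations force all the $f_i$ to be equal.

Given $k$ disjoint spanning trees, set $t_j=a$ on the $a$th tree. The $f_i$ then agree at $k$ points, so they are equal. The rank of the equations can only increase at generic $t$. Conversely, suppose that a partition has fewer than $k(s-1)$ crossing edges. Using one polynomial per part and counting dimensions gives a solution in which the $f_i$ are not all equal. Theorem \ref{finite} now gives (a).

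\smallskip\noindent\emph{Sufficiency in (b).}
Suppose that some partition has fewer than $k(s-1)$ crossing edges, and choose one with $s$ minimal. By hypothesis, two of its parts are joined by at least $k$ edges. This is impossible if $s=2$, and otherwise merging them contradicts minimality. So $H$ has $k$ disjoint spanning trees.

Given a solution $p$, partition the columns according to the value of $g_i$, and suppose that there are $s\ge2$ parts. Replace the columns of each part by their union. Then $p$ is also a solution for the resulting pattern, whose graph is a quotient of $H$ and so has $k$ disjoint spanning trees.

Two parts cannot share $k$ rows, because their maps differ. So the quotient has more than $k(s-1)$ edges, and one of them lies outside the $k$ trees. By (a), this edge is a spare row of the new pattern. This contradicts Lemma \ref{spare}.

\smallskip\noindent\emph{Necessity in (b).}
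We work over $\C$ and no longer require {\bf A1}. Call a pattern without zero rows \emph{square} if $\sum_i\ell_i=d+k(N-1)$. For such a pattern, let $\deg\Om$ be the number of solutions $(g,p)$ of
\begin{equation}\label{system}
g_1=\mathrm{id},\qquad g_ix_{ij}=p_j\quad(j\in\omega_i),
\end{equation}
for generic data $x_{ij}\in\PP^{r-1}$.

This number is the degree of the map $(g,p)\mapsto(g_i^{-1}p_j)$, which goes between irreducible varieties of equal dimension. For generic data, the solutions are therefore nonsingular, generic, and conjugate over $\Q(x)$. For arbitrary data, there are at most $\deg\Om$ nonsingular solutions. If $\Om$ is $k$-spanning and all $\ell_i\ge k$, then $\deg\Om=|\Sol|\ge1$ by Theorem \ref{finite}.

A $k$-tight graph $G$ defines a square pattern, with its edges as rows and its vertices as columns. We write $\deg G$ for the degree of this pattern.

\begin{lemma}\label{moves}
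The degrees of square patterns have the following properties.
\begin{itemize}
\item[(i)] The degree is unchanged by deleting a row that lies in only one column, or a column with exactly $k$ entries whose rows all lie in other columns.
\item[(ii)] Identifying two rows that share exactly one column cannot increase the degree.
\item[(iii)] If $\Om$ is $k$-spanning and all $\ell_i\ge k$, then adding a row of ones and replacing $r$ by $r+1$ cannot decrease the degree.
\item[(iv)] If $G_1$ is a proper $k$-tight subgraph of a $k$-tight graph $G$, with at least two vertices, then $\deg G=\deg G_1\cdot\deg(G/G_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Each operation preserves squareness.

(i) The deleted unknown, $p_j$ or $g_i$, is uniquely determined by the others and imposes no condition on them.

(ii) Give the two rows the same data point in their shared column. System \eqref{system} becomes the system of the identified pattern, together with the equation $p_j=p_{j'}$. Its nonsingular solutions persist when the data are perturbed.

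(iii) The new pattern is $(k+1)$-spanning, so it has a solution for generic data. Choose coordinates in each column so that the new row has datum $e_{r+1}$, and write the other data as $(x_{ij},y_{ij})$. Projecting the solution from $e_{r+1}$ gives a solution of the old system with data $x$. The $y_{ij}$ are algebraically independent over $\Q(x)$. Field automorphisms fixing $x$ and $y$ therefore act transitively on the old solutions, so all of them lift.

(iv) Solve the equations of $G_1$ first. Each solution carries the remaining data in its columns into one frame, where they are still generic. The remaining equations are those of $G/G_1$.
\end{proof}

Call a $k$-tight graph \emph{collapsible} if repeatedly contracting $k$ parallel edges reduces it to one vertex.

\begin{lemma}\label{three}
For $r=2$, a $3$-tight graph $G$ that is not collapsible has $\deg G\ge2$.
\end{lemma}

\begin{proof}
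We use induction on the number $N\geq3$ of vertices. If $G$ has a proper $3$-tight subgraph with at least two vertices, then either the subgraph or the quotient is not collapsible, and Lemma \ref{moves}(iv) applies. So assume that every proper vertex set $V$ with $|V|\ge2$ spans at most $3|V|-4$ edges. If $N=3$, then $G$ is a doubled triangle, and $\deg G=2$ by Example \ref{triangle}.

Let $N\ge4$. Then $G$ has no triple edge and no doubled triangle, and a vertex $a$ of minimum degree has degree $4$ or $5$. Since there is no doubled triangle, $a$ has distinct neighbors $x,y$ joined by at most one edge. Replace a pair of edges $ax,ay$ by a new edge $xy$. If $a$ has degree $5$, do the same with two of its other edges that have distinct far ends. Delete $a$ to obtain $G'$.

In terms of patterns, we have identified one or two pairs of rows, deleted a column with three entries, and deleted rows lying in one column. So $\deg G\ge\deg G'$ by Lemma \ref{moves}(i) and (ii).

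We check that $G'$ is $3$-tight. It has $3(N-2)$ edges. A set $V$ spanning too many edges would contain both new edges and $3|V|-4$ old ones. Then $V\cup\{a\}$ would span at least $3|V|$ edges of $G$, so it would be the whole vertex set. But then $G$ would have $3|V|+1$ edges, one too many.

It remains to check that $G'$ is not collapsible. If $a$ has degree $4$, then $G'$ has no triple edge. If $a$ has degree $5$, then $G'$ has at most one triple edge and minimum degree at least $4$. In a collapsible graph, the last contraction joins two parts, each of which is a vertex of degree $3$ or contains a triple edge. So $G'$ is not collapsible in either case, and $\deg G'\ge2$ by induction.
\end{proof}

\begin{lemma}\label{trees}
Let $k\ge3$. A $k$-tight graph that is not collapsible has a decomposition into $k$ spanning trees, three of which have a union that is not collapsible.
\end{lemma}

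\begin{proof}
Suppose not, and take a decomposition $B_1,\dots,B_k$. For an edge $f$, let $\pi(f)$ be the set of edges on the path in $B_1$ between the ends of $f$.

Each contraction in a collapse uses one edge from each tree. So a union of trees that includes $B_1$ is collapsible exactly when $B_1$ can be ordered with the following property: in each other tree $B_\alpha$ of the union, every $e\in B_1$ has a partner $e^\alpha$ with $\max\pi(e^\alpha)=e$.

By assumption such an order exists for every triple containing $B_1$. By triangularity, $e\mapsto e^\alpha$ is the only bijection $B_1\to B_\alpha$ with $e\in\pi(e^\alpha)$. It therefore does not depend on the order.

Draw an arc $e\to e'$ of color $\alpha$ whenever $e'\in\pi(e^\alpha)\setminus\{e\}$. A union containing $B_1$ is collapsible exactly when the arcs of its colors contain no directed cycle. So there is a simple directed cycle, and every such cycle has at least three colors. Choose the decomposition and the cycle to minimize the number of colors.

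Let $\alpha,\beta$ be two of these colors. For each tail $e$ of a $\beta$-arc on the cycle, exchange $e^\alpha$ and $e^\beta$ between their trees. Both sets remain spanning trees, since they remain triangular in an order that is valid for $B_1\cup B_\alpha\cup B_\beta$. The cycle survives, and its $\beta$-arcs now have color $\alpha$. This contradicts minimality.
\end{proof}

Now suppose that some partition violates the condition in (b). If $H$ lacks $k$ disjoint spanning trees, there are infinitely many solutions by (a). Otherwise, the quotient $G$ of $H$ by this partition is $k$-tight and has no $k$ parallel edges, so it is not collapsible.

Let $G_3$ be the union of the three trees given by Lemma \ref{trees}. For each of the other $r-2$ trees, identify its edges one at a time along a growing subtree. Each identification is of the kind in Lemma \ref{moves}(ii), and the tree ends as a row of ones. The resulting pattern is that of $G_3$ with $r-2$ rows of ones added. By Lemma \ref{moves}(ii) and (iii), and by Lemma \ref{three},
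\[
\deg G\ \ge\ \deg G_3\ \ge\ 2,
\]
where $\deg G_3$ is taken at $r=2$.

Finally, replace the columns of $\Om$ in each part by their union. This gives the pattern of $G$, together with rows that lie in only one column. By Lemma \ref{moves}(i), it has at least two solution classes. Each of them also belongs to $\Sol$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{pbn} D. L. Pimentel-Alarc\'on, N. Boston and R. D. Nowak, ``Deterministic conditions for subspace identifiability from incomplete sampling,'' \emph{Proc. IEEE ISIT}, 2015. arXiv:1410.0633.
\bibitem{whiteley} W. Whiteley, ``A matroid on hypergraphs, with applications in scene analysis and geometry,'' \emph{Discrete Comput. Geom.}, vol. 4, 1989.
\bibitem{combat} W. E. Johnson, C. Li and A. Rabinovic, ``Adjusting batch effects in microarray expression data using empirical Bayes methods,'' \emph{Biostatistics}, vol. 8, 2007.
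\bibitem{blind} L. Balzano and R. Nowak, ``Blind calibration of sensor networks,'' \emph{Proc. IPSN}, 2007.
\bibitem{hz} R. Hartley and A. Zisserman, \emph{Multiple View Geometry in Computer Vision}, 2nd ed. Cambridge University Press, 2004.
\bibitem{gglt} S. J. Gortler, C. Gotsman, L. Liu and D. P. Thurston, ``On affine rigidity,'' \emph{J. Comput. Geom.}, vol. 4, 2013.
\bibitem{jk} T. Jord\'an and V. E. Kaszanitzky, ``Sparse hypergraphs with applications in combinatorial rigidity,'' \emph{Discrete Appl. Math.}, vol. 185, 2015.
\bibitem{bell} J. Brakensiek, C. Eur, M. Larson and S. Li, ``Kapranov degrees,'' arXiv:2308.12285, 2023.
\bibitem{fns} A. Fink, N. Nabijou and R. Silversmith, ``Counting point configurations in projective space,'' arXiv:2601.15421, 2026.
\bibitem{lovett} S. Lovett, ``MDS matrices over small fields: a proof of the GM-MDS conjecture,'' \emph{Proc. IEEE FOCS}, 2018.
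\bibitem{yh} H. Yildiz and B. Hassibi, ``Optimum linear codes with support-constrained generator matrices over small fields,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{ggs} M. Gallet, G. Grasegger and J. Schicho, ``Counting realizations of Laman graphs on the sphere,'' \emph{Electron. J. Combin.}, vol. 27, 2020.
\bibitem{tanigawa} S. Tanigawa, ``Sufficient conditions for the global rigidity of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 113, 2015.
\bibitem{ktt} F. J. Kir\'aly, L. Theran and R. Tomioka, ``The algebraic combinatorial approach for low-rank matrix completion,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\bibitem{tay} T.-S. Tay, ``Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space,'' \emph{J. Combin. Theory Ser. B}, vol. 36, 1984.
\bibitem{cjw} R. Connelly, T. Jord\'an and W. Whiteley, ``Generic global rigidity of body--bar frameworks,'' \emph{J. Combin. Theory Ser. B}, vol. 103, 2013.
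\bibitem{lyufu} Q. Lyu and X. Fu, ``Provable subspace identification under post-nonlinear mixtures,'' \emph{Proc. NeurIPS}, 2022.
\bibitem{diestel} R. Diestel, \emph{Graph Theory}, 5th ed. Springer, 2017, Section 2.4.
\end{thebibliography}

\end{document}
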